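# On Optimization Reductions under Average-Case Hardness: Monotone Costs and a Robust Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far polynomial time reductions between optimization problems must respect the arithmetic of costs. Our lower bounds assume an average-case form of $NP\not\subseteq coNP/poly$: the complement of some *NP* set is mildly hard for nondeterministic circuits under a samplable distribution. We prove that then, for every efficient map from the traveling salesperson problem to an *NP* minimization problem, there are instances of length $N$ with optimal costs $0,1,\ldots,m$ whose images have nondecreasing optimal costs. Here $m$ may be any polynomial in $N$, and may reach $2^{N^{\Omega(1)}}$ if the hardness is subexponential. In this range we classify exactly the explicit approximation requirements stated in terms of cost. Each has an integer *height* $h$, and can be met with $r$ calls to a requirement of height $h'$ if and only if $h+1\le(h'+1)^r$. Under the same assumptions and in the corresponding ranges, every additional query to an *NP* oracle adds power, and no algorithm guided by counterexamples needs fewer of them than the naive one.

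## 1 Introduction

A reduction between optimization problems must carry optimal solutions back to optimal solutions, but it need not treat costs in any reasonable way. Orponen and Mannila [16] located here the reason why *NP*-complete problems differ in approximability: reductions are computational objects, and the usual quality measures are arithmetical. They proved that weighted satisfiability, the traveling salesperson problem (TSP) and zero-one programming are complete for *NP* minimization, by encoding arbitrary cost functions in weights. They asked whether a problem without numbers, such as graph coloring, can be complete as well. They also asked whether some interesting notion of approximation quality is respected by reductions that are not invertible.

Much of the later work measures a problem by the number of cost levels that must be told apart. Krentel [15] did this for reductions that receive only the optimal *cost* of the target instance. A reduction that receives a *solution* obtains many more bits, and so a different argument is needed. The available one is Kadin's [11], extended by Wagner [20] and Chang [2]. It has been applied to approximation in [2, 3, 4], and to general properties of the optimum in [13]. It assumes only that the polynomial hierarchy does not collapse. However, it places a separate hard instance in the input for every level, and so it stops before the number of levels reaches the input length $N$. This leaves out the range in which numbers matter. Independent set is complete for a class of polynomially bounded problems [12], but incompleteness results beyond such classes have had to assume a separation of bounded query classes outright [4]. See [5] for a more recent account of those classes.

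In Section 2 we define *approximation standards*, which cover exact optimization and the absolute and relative error measures, and we attach to each an integer *height*. We also state our hypothesis, that the complement of some *NP* set is mildly hard on average for nondeterministic circuits. We do not know how to derive it from a worst-case separation of *NP* and *coNP*. It follows from the existence of a polynomial time computable super-bit in the sense of Rudich [17].

Section 3 contains the main theorem. Under the hypothesis, every efficient map out of TSP acts monotonically on optimal costs, along a sequence of instances that realizes *every* cost from $0$ to $m$. The bound $m$ can be any polynomial, and it can be $2^{N^{\Omega(1)}}$ under the subexponential form of the hypothesis. The proof uses known tools: hard-core distributions [8], hashing [9, 10], small-bias generators [1], and the fact that a set of *NP* instances can be certified once its size is known [7]. Shaltiel and Umans [18] used such counting to remove parallel *NP* queries for classes with low-degree extensions. The new ingredient is a counter, built from polynomially many instances, that passes through exponentially many levels without skipping one.

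In Section 4 we deduce, under the same hypothesis and in the same range, that height is a complete invariant of explicit standards. This holds for all polynomial time reductions, invertible or not, and with any polynomial number of adaptive calls. We also obtain exact bounds for two other resources, queries to *NP* and counterexamples. To our knowledge, no such exact separations were known at $N$ or more levels.

## 2 Optimization problems, standards, and reductions

We work in the framework of [16]. An *NP minimization problem* $\Pi=(D,S,c)$ has a set $D\in P$ of instances. Each $x\in D$ has a set $S(x)$ of feasible solutions, which have polynomial length and can be recognized in polynomial time. One of them, $\mathrm{triv}(x)$, can be computed in polynomial time. The cost $c(s)$ is a nonnegative integer computable in polynomial time from $x$ and $s$, and $c^*(x)$ is the least cost in $S(x)$.

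An *optimization reduction* is a pair $(f,g)$ of polynomial time functions. The function $f$ maps instances to instances, and $g(x,\cdot)$ maps feasible solutions of $f(x)$ to feasible solutions of $x$, taking optimal ones to optimal ones.

In TSP the distances are arbitrary nonnegative integers. We assume that an instance can be padded to any greater length. Apart from this we use only the following property, so our results hold also for weighted satisfiability and zero-one programming.

**Proposition 2.1** ([16], proofs of Theorems 3.1–3.4) *For every NP minimization problem there is a polynomial time map $f$ into TSP with $c^*(f(x))=c^*(x)$.* □

A *standard* $T$ is a sequence of nondecreasing functions $T_N:\mathbb N\to\mathbb N\cup\{\infty\}$ such that $T_N(v)\ge v$ for all $v$, and $T_N(v)=\infty$ for large $v$. A solution $s$ to $x$ is *$T_N$-acceptable* if $c(s)\le T_N(c^*(x))$. The *breakpoints* of $T_N$ are
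$$v_0=0,\qquad v_{i+1}=T_N(v_i)+1 .$$
The *height* $h=h(N)$ is the first index with $T_N(v_h)=\infty$. The *level* of a solution $s$ is the largest $i\le h$ with $v_i\le c(s)$. A solution of least level is always acceptable, since $v_i\le c^*(x)$ implies $T_N(v_i)\le T_N(c^*(x))$.

For example, fix a cost range $R=R(N)$ and put $T_N(v)=\infty$ for $v\ge R$. Below $R$:

- Exact optimization is $T_N(v)=v$, and has height $R$.
- Absolute error $e$ is $T_N(v)=v+e$, and has height $\lceil R/(e+1)\rceil$.
- Relative error $\alpha$, with $2/R\le\alpha\le1$, is $T_N(v)=\lfloor(1+\alpha)v\rfloor$, and has height $\Theta(\alpha^{-1}\log(\alpha R))$.

A standard is *explicit* if $h(N)$ and the breakpoints $v_i$ can be computed, from $N$ and $i$, in time polynomial in $N$. Levels can then be found by binary search. For efficiently computable parameters the first two examples are explicit, and so is the third when $1/\alpha$ is polynomially bounded.

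Let $r(N)$ be polynomially bounded and computable in time polynomial in $N$. We write $T\le_rT'$ if for every *NP* minimization problem $\Pi$ there are an *NP* minimization problem $\Pi'$ and a polynomial time algorithm of the following kind. On an instance $x$ of length $N$, the algorithm makes $r(N)$ successive calls. In each it submits an instance of $\Pi'$ and receives a feasible solution. It then outputs a feasible solution to $x$, which must be $T_N$-acceptable whenever all the answers are $T'_N$-acceptable. Both standards are indexed by the length of the original instance, so that padding a call gains nothing.

**Proposition 2.2** *Let $T$ and $T'$ be explicit standards with heights $h$ and $h'$. If $h+1\le(h'+1)^r$ for all sufficiently large $N$, then $T\le_rT'$.*

*Proof.* Finitely many lengths can be handled by a table. Otherwise we find the $r$ digits, in base $h'+1$, of the least level $i^*$ of a solution to $x$. Suppose that the first $j-1$ digits are known, and let $a$ be the number obtained by appending zeros to them. Submit the instance in which a solution of level $i$ costs $v'_d$, where $v'_0,v'_1,\ldots$ are the breakpoints of $T'_N$ and
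$$d=\min\left\{h',\ \left\lfloor \max(i-a,0)/(h'+1)^{r-j}\right\rfloor\right\}.$$
An acceptable answer has the least possible $d$, and this is the $j$th digit.

Output the cheapest of the answers and $\mathrm{triv}(x)$. If some digit is less than $h'$, the answer that gave the last such digit has level $i^*$. If not, then $i^*=h$ and every solution is acceptable. □

We now state the hypothesis. Circuits have arbitrary gates of fan-in two, and their size is the number of gates. A nondeterministic circuit accepts an input if some setting of its auxiliary inputs makes it output 1. Let $\sigma(n)\ge n$ be a nondecreasing integer function.

**Hypothesis Hard($\sigma$).** *There are a set $L\in NP$, a polynomial time samplable sequence of distributions $\pi_n$ on $\{0,1\}^n$, and a constant $d$, with the following property. For every constant $a$ and all sufficiently large $n$, every nondeterministic circuit of size $\sigma(n)^a$ disagrees with the complement of $L$ on a set of $\pi_n$-probability greater than $n^{-d}$.*

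The *polynomial* form of the hypothesis has $\sigma(n)=n$. The *subexponential* form has $\sigma(n)\ge2^{n^\gamma}$ for some $\gamma>0$.

A *super-bit* [17, 19] is a generator $g:\{0,1\}^{n-1}\to\{0,1\}^n$ with the following property, for some $\gamma>0$ and all large $n$. No nondeterministic circuit of size $s\le2^{n^\gamma}$ accepts a uniform string with probability exceeding by $1/s$ or more its probability of accepting a random output of $g$. Rudich conjectured that the subset sum problem gives one.

**Proposition 2.3** *If there is a polynomial time computable super-bit, the subexponential hypothesis holds.*

*Proof.* Let $L$ be the range of $g$, and let $\pi_n$ be the even mixture of the uniform distribution and the output distribution of $g$. A circuit for the complement of $L$ with error at most $1/10$ accepts outputs of $g$ with probability at most $1/5$. It accepts uniform strings with probability at least $1/2-1/5$. Its size must therefore exceed $2^{n^\gamma}$. □

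## 3 Monotone costs

**Theorem 3.1** *Assume Hard($\sigma$). There is an $\epsilon>0$ such that the following holds, with $M=\sigma(\lfloor N^\epsilon\rfloor)$, for every integer $a\ge1$ and all sufficiently large $N$. Let $\Phi$ be an integer function on the TSP instances of length $N$, such that each set $\{x:\Phi(x)\le z\}$ is accepted by a nondeterministic circuit of size $M^a$. Then there are instances $x_0,\ldots,x_m$ of length $N$, where $m=M^a$, such that*
$$c^*(x_v)=v\ \text{ for all } v,\qquad\text{and}\qquad \Phi(x_0)\le\Phi(x_1)\le\cdots\le\Phi(x_m).$$

We call a function of $N$ *moderate* if it is at most $M^a$ for some constant $a$ and all large $N$. Every polynomial is moderate. Under the subexponential hypothesis, so is $2^{N^{\epsilon'}}$ for some $\epsilon'>0$.

In particular, the theorem applies to $\Phi(x)=c^*(f(x))$ for every polynomial time map $f$ into an *NP* minimization problem. Whatever relation $f$ guarantees between the two optimal costs is then also satisfied, on $\{0,\ldots,m\}$, by a nondecreasing function. Some hypothesis is needed for this, since if $NP=coNP$ one could take $\Phi=-c^*$.

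For distributions $X$ and $Y$ on strings of equal length, write $X\preceq_{s,\eta}Y$ if every nondeterministic circuit $C$ of size at most $s$ satisfies
$$\Pr[C\text{ accepts }X]\le\Pr[C\text{ accepts }Y]+\eta .$$
The errors $\eta$ add up along a chain, and statistical distance at most $\eta$ implies the relation. The relation is preserved by taking mixtures, by adjoining fixed bits, and by complementing fixed positions. The *density* of a measure on strings is its ratio to the uniform distribution.

The first lemma is a one-sided form of Impagliazzo's hard-core lemma, with the minimax proof that he credits to Nisan [8].

**Lemma 3.2** *There is a constant $c_0$ with the following property. Let $A\subseteq\{0,1\}^n$, let $\pi$ be a distribution on $\{0,1\}^n$, and let $0<\delta,\eta<1\le s$. Suppose that every nondeterministic circuit of size $c_0sn/\eta^2$ disagrees with the complement of $A$ with $\pi$-probability greater than $2\delta$. Then there are distributions $P$, supported outside $A$, and $Q$, supported in $A$, such that $P,Q\le\pi/\delta$ pointwise and $P\preceq_{s,\eta}Q$.*

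*Proof.* The constant circuits show that both $A$ and its complement have probability greater than $2\delta$. So the pairs $(P,Q)$ satisfying the support and pointwise conditions form a nonempty compact convex set.

Suppose that no such pair has $P\preceq_{s,\eta}Q$. By the minimax theorem there is a distribution on circuits of size at most $s$ whose acceptance probability $p(y)$ satisfies $\alpha-\beta>\eta$, where
$$\alpha=\min_P\mathbb E_P\,p,\qquad\beta=\max_Q\mathbb E_Q\,p .$$
The set $\{y\notin A:p(y)<\alpha\}$ has probability less than $\delta$, since otherwise conditioning $\pi$ on it would give a $P$ with mean below $\alpha$. Likewise $\{y\in A:p(y)>\beta\}$ has probability less than $\delta$.

By Hoeffding's inequality there is a list of $O(n/\eta^2)$ circuits such that, for every $y$, the fraction accepting $y$ is within $\eta/2$ of $p(y)$. A nondeterministic circuit of size $O(sn/\eta^2)$ can verify that this fraction is at least $(\alpha+\beta)/2$. It errs only on the two sets above, a contradiction. □

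Next we pass to the uniform distribution, adapting the method of Impagliazzo and Levin [9].

**Lemma 3.3** *Assume Hard($\sigma$). There is a polynomial $K=K(n)\ge3$, with integer values, such that for every constant $a$ and all sufficiently large $n$ there exist:*

*(i) a set $A\subseteq\{0,1\}^\nu$, with $\nu\le K$, accepted by a nondeterministic circuit of size $K$;*

*(ii) distributions $P$ outside $A$ and $Q$ in $A$, with densities at most $K$, such that $P\preceq_{s,1/s}Q$ for $s=\sigma(n)^a$.*

*Proof.* Suppose that the sampler uses a seed of $\rho=\rho(n)\ge n$ bits. Let $\mathrm{wt}(y)$ be the number of seeds that produce $y$. Put
$$\delta=n^{-d}/2,\qquad\eta=\frac1{10(\rho+1)},\qquad\ell=\lceil\log_2(1/\eta)\rceil ,$$
and let $s_1=\sigma(n)^{a_1}$ for a large constant $a_1$. Lemma 3.2 gives $P_1$ outside $L$ and $Q_1$ in $L$, both at most $\pi_n/\delta$, with $P_1\preceq_{s_1,\eta}Q_1$. Choose $j\in\{0,\ldots,\rho\}$ such that
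$$Y=\{y:2^j\le\mathrm{wt}(y)<2^{j+1}\}$$
has $Q_1(Y)\ge10\eta$. Call $y$ *light* if $\mathrm{wt}(y)<2^{j+2}$.

Let $t=\rho-j+\ell$. Consider triples $(\varphi_1,\varphi_2,z)$, where $\varphi_1:\{0,1\}^\rho\to\{0,1\}^j$ and $\varphi_2:\{0,1\}^n\to\{0,1\}^t$ are affine maps over $GF(2)$, and $z\in\{0,1\}^t$. We identify the triples with the strings of some length $\nu$. Put a triple in $A$ if some seed with $\varphi_1$-value zero produces a string $y'\in L$ with $\varphi_2(y')=z$. For uniformly random maps write $\tau(y)=(\varphi_1,\varphi_2,\varphi_2(y))$. We need three estimates.

First, if $y\notin L$, a union bound over seeds gives $\Pr[\tau(y)\in A]\le2^\rho2^{-j}2^{-t}\le\eta$.

Second, if $y\in L\cap Y$, the number of seeds for $y$ with $\varphi_1$-value zero has mean at least 1 and variance at most its mean. Hence $\Pr[\tau(y)\in A]\ge1/2$.

Third, let $y$ be drawn from $P_1$ or from $Q_1$. Each light string has probability at most $2^{j+2-\rho}/\delta$. By pairwise independence, the part of the distribution of $\tau(y)$ that comes from light strings has a density with mean square at most
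$$\kappa=1+2^{\ell+2}/\delta .$$
Put $K_0=\lceil2\kappa/\eta^2\rceil$. By the Cauchy–Schwarz inequality, this part gives probability at most $\eta$ to any set containing at most a fraction $2/K_0$ of the triples.

Now suppose that a nondeterministic circuit $C$ of size $s_1/2$ disagrees with the complement of $A$ on at most a fraction $2/K_0$ of the triples. There is a nondeterministic circuit $C_0$ of polynomial size that accepts every $y$ that is not light and rejects every $y$ with $\mathrm{wt}(y)<2^{j+1}$. It is the set lower bound protocol of [6], amplified and with its coins fixed.

Consider the test that accepts $y$ if $C_0$ accepts $y$ or $C$ accepts $\tau(y)$. By the three estimates, it rejects $P_1$ with probability at most $2\eta$, and it rejects $Q_1$ with probability at least $Q_1(Y)/2-\eta\ge4\eta$. Fixing the affine maps gives a circuit of size at most $s_1$ that contradicts $P_1\preceq_{s_1,\eta}Q_1$.

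So no such $C$ exists. If $a_1$ is large enough in terms of $a$, Lemma 3.2 now applies to $A$ and the uniform distribution, with $1/K_0$ in place of $\delta$, and gives $P$ and $Q$. Finally, $\nu$, $K_0$ and the size of a circuit for $A$ are bounded by a polynomial that does not depend on $a$. □

A row of $B$ strings can count up to $B$, by replacing samples from $P$ with samples from $Q$ one at a time. To count further we must reset a counter, and no sequence of such replacements can do this. We therefore let the row serve as an *address*, which selects one of exponentially many smaller counters packed into a single string. After $k$ replacements the address points to a fresh counter. The exhausted one is hidden among the many addresses that could have preceded the new one.

Fix $A\subseteq\{0,1\}^\nu$ and integers $n,k,B,e$, with $B$ even. Put
$$\lambda_j=jB(\nu+2),\qquad m_j=k(2^j-1),$$
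so that $m_j=2m_{j-1}+k$. Let $G:\{0,1\}^B\to\{0,1\}^{\lambda_n}$ be the powering generator of [1]. It is computable in polynomial time, and every nonempty parity of its output bits has bias at most $\beta=\lambda_n2^{-B/2}$.

A *counter of depth $j$* is any string of length $\lambda_j$. For $j\ge1$ we parse it as $u=(y,H,w)$, where:

- $y=(y_1,\ldots,y_B)$ is a *row* of strings in $\{0,1\}^\nu$;
- $H$ is an affine function on the field $GF(2^B)$, given by its two coefficients;
- $w$ has length $\lambda_{j-1}$.

We identify subsets $X\subseteq\{1,\ldots,B\}$ with field elements. The *child* of $u$ at address $X$ is the counter
$$u_X=w\oplus G(H(X))$$
of depth $j-1$, where the output of $G$ is truncated to $\lambda_{j-1}$ bits.

Every counter has the empty *certificate*, of value 0. For $j\ge1$, any other certificate consists of a set $X$ with $e\le|X|\le e+k$, together with witnesses that $y_i\in A$ for all $i\in X$. If $|X|$ is $e$ or $e+k$, it also contains a certificate for $u_X$, of value $v'$ say. Its value is
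$$\begin{cases}v'&\text{if }|X|=e,\\ m_{j-1}+|X|-e&\text{if }e<|X|<e+k,\\ m_{j-1}+k+v'&\text{if }|X|=e+k.\end{cases}\tag{1}$$
Let $\mathrm{val}(u)\in\{0,\ldots,m_j\}$ be the greatest value of a certificate. Suppose that $X=\{i:y_i\in A\}$ has size between $e$ and $e+k$. Every proper subset of $X$ gives a smaller value than $X$ does. So $\mathrm{val}(u)$ is given by (1) for this $X$, with $v'=\mathrm{val}(u_X)$.

A certificate follows only one child at each depth, so the following is an *NP* minimization problem.

**Counter (CTR)**

**Instance:** *A nondeterministic circuit for $A$, the integers $n,k,B,e$ in unary, descriptions of the fields used by $H$ and $G$, and a counter $u$ of depth $n$.*

**Objective:** *Find a certificate for $u$ that minimizes $m_n$ minus its value.*

**Lemma 3.4** *Let $A,P,Q,K,s$ be as in Lemma 3.3, with $n$ sufficiently large. Put $k=2n^2$, $B=Kk^2$ and $\zeta=1/s+2^{-n}$. There is an $e\le B$ such that for every $j\le n$ there are distributions $\mathcal D^j_0,\ldots,\mathcal D^j_{m_j}$ on counters of depth $j$ with these properties:*

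*(i) $\mathrm{val}(u)=v$ for every $u$ in the support of $\mathcal D^j_v$;*

*(ii) $\mathcal D^j_v\preceq_{s,\zeta}\mathcal D^j_{v+1}$ for $0\le v<m_j$;*

*(iii) $\mathcal D^j_0$ and $\mathcal D^j_{m_j}$ have densities at most $B^{4j}$.*

*Proof.* We first define two distributions on rows. Since $P$ and $Q$ have disjoint supports and densities at most $K$, the uniform distribution on $\{0,1\}^\nu$ is a mixture
$$\tfrac1KP+\tfrac1KQ+\gamma_0R_0+\gamma_1R_1,$$
where $R_0$ is supported outside $A$ and $R_1$ in $A$. A *pattern* $\tau$ assigns one of these four types to each of the $B$ positions. A row is *drawn from* $\tau$ by sampling its entries independently according to their types. The positions whose entries lie in $A$ then form the set $X(\tau)$ of positions of type $Q$ or $R_1$. If the types are chosen independently with the weights above, the row is uniform.

Let $b=k^2$. Let $e_1$ be the most likely number of positions of type $R_1$, given that exactly $2b$ positions have type $P$ or $Q$. Call a pattern *low* if it has $b+k/2$ positions of type $P$, $b-k/2$ of type $Q$, and $e_1$ of type $R_1$. Call it *high* if the first two numbers are interchanged. Put $e=b-k/2+e_1$. Then $|X(\tau)|=e$ for low patterns and $|X(\tau)|=e+k$ for high ones. A *low row* is drawn from a uniformly random low pattern, and a *high row* is defined similarly.

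The number $2b$ is the mode of a binomial distribution with parameters $B$ and $2/K$. Also
$$\binom{2b}{b-k/2}\ge\Big(1-\frac{k^2}{4b}\Big)\binom{2b}{b}=\frac34\binom{2b}{b}.$$
Hence independent types form a low pattern with probability at least $\frac34(B+1)^{-3}\ge B^{-4}$, and the same holds for high patterns. So low rows and high rows have densities at most $B^4$.

We proceed by induction on $j$. At depth 0 there is only the empty string, and $m_0=0$. Let $j\ge1$ and write $m'=m_{j-1}$.

For $0\le v\le m'$ define $\mathcal D^j_v$ as follows. Independently choose a low row $y$, a uniform $H$, and a counter $u'$ from $\mathcal D^{j-1}_v$. With $X=\{i:y_i\in A\}$, set $w=u'\oplus G(H(X))$, so that $u_X=u'$. Define $\mathcal D^j_{m'+k+v}$ in the same way with a high row.

Property (i) for these distributions follows from (1), and (iii) follows by multiplying densities. Within each of the two groups, (ii) follows by induction, because for fixed $y$ and $H$ the map $u'\mapsto u$ only adjoins and complements bits. It remains to join $\mathcal D^j_{m'}$ to $\mathcal D^j_{m'+k}$ in $k$ steps.

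Let $F$ and $F'$ be the densities of $\mathcal D^{j-1}_{m'}$ and $\mathcal D^{j-1}_0$. Both have mean 1 and are at most $\Delta=B^{4n}$. Consider the following base experiment. Choose a uniform low pattern $\tau$, a uniform set $E$ of $k$ of its positions of type $P$, and uniform $H$ and $w$. Let $\tau'$ be obtained from $\tau$ by giving type $Q$ to the positions in $E$. Then $\tau'$ is a uniform high pattern, and given $\tau'$ the set $E$ is uniform among the $k$-sets of its positions of type $Q$. Given either pattern, the number of choices for $E$ is
$$\binom{b+k/2}{k}\ge k^k .$$
Write $X=X(\tau)$. The children depend only on $H$ and $w$, so we may reweight the experiment by
$$W=F(u_X)\,F'(u_{X\cup E}).$$

We claim that the second factor has almost no effect on the distribution of $(\tau,H,w)$. Fix $\tau$, and let $\psi=F'-1$. Then $\psi$ has mean zero and $\mathbb E\psi^2\le\Delta$. For $E\ne E'$ the values $H(X\cup E)$ and $H(X\cup E')$ are independent and uniform. Expanding $\psi$ in characters gives
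$$\mathbb E_{H,w}\big[\psi(u_{X\cup E})\,\psi(u_{X\cup E'})\big]=\mathbb E_w\big(\mathbb E_z\,\psi(w\oplus G(z))\big)^2\le\beta^2\Delta .$$
For $E=E'$ the left side is at most $\Delta$. Therefore
$$\mathbb E_{H,w}\big(\mathbb E_E\,\psi(u_{X\cup E})\big)^2\le\Delta\,(k^{-k}+\beta^2).$$
Using $F\le\Delta$ and the Cauchy–Schwarz inequality, we obtain
$$\mathbb E_{\tau,H,w}\,\big|\mathbb E_EW-F(u_X)\big|\le\theta,\qquad\text{where }\theta=\Delta^{3/2}(k^{-k}+\beta^2)^{1/2}.\tag{2}$$
Exchanging the roles of the two patterns gives in the same way
$$\mathbb E_{\tau',H,w}\,\big|\mathbb E_EW-F'(u_{X(\tau')})\big|\le\theta.\tag{3}$$
Here $\Delta=2^{O(n\log n)}$, while $k^{-k}$ and $\beta^2$ are at most $2^{-2n^2}$. So $\theta\le2^{-n}$ for large $n$. In particular $|\mathbb EW-1|\le\theta<1$.

For $0\le i\le k$ define a distribution $\mathcal H_i$. Sample $(\tau,E,H,w)$ from the base experiment reweighted by $W/\mathbb EW$. Give type $Q$ to the first $i$ positions of $E$, draw a row $y$ from the resulting pattern, and output $(y,H,w)$.

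Reweighting by $F(u_X)$ alone, with $i=0$, would give exactly $\mathcal D^j_{m'}$. By (2), the measure obtained with weight $W$ is within $\theta$ of it in the $L_1$ norm, and normalization adds at most $\theta$. Thus $\mathcal H_0$ is within statistical distance $\theta$ of $\mathcal D^j_{m'}$. By (3), $\mathcal H_k$ is likewise within $\theta$ of $\mathcal D^j_{m'+k}$.

Given $(\tau,E,H,w)$, the entries of the row are independent. The experiments for $\mathcal H_i$ and $\mathcal H_{i+1}$ differ in one entry, which is drawn from $P$ in the first and from $Q$ in the second. Hence $\mathcal H_i\preceq_{s,1/s}\mathcal H_{i+1}$.

Set $\mathcal D^j_{m'+i}=\mathcal H_i$ for $0<i<k$. Its rows have exactly $e+i$ entries in $A$, so (i) follows from (1). Each of the $k$ new steps has error at most $1/s+\theta$, which proves (ii). □

*Proof of Theorem 3.1.* The CTR instances arising in Lemma 3.4 have length bounded by a polynomial in $n$ that does not depend on $a$. So do their images under Proposition 2.1. Choose $\epsilon$ so that, for $n=\lfloor N^\epsilon\rfloor$ and large $N$, these images have length at most $N$, and pad them to length $N$.

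With the other parts of the instance fixed, the map from a counter to its TSP instance has a circuit of size $M^{O(1)}$. Apply Lemmas 3.3 and 3.4 with $s=M^{a'}$. Take $a'$ so large that $s\ge4m$, and that this map followed by any circuit of size $M^a$ has size at most $s$.

Every Boolean function of $n$ bits has a circuit of size $2^{n+2}$. So the hypothesis forces $M^{a+1}<2^{n+2}$, and hence $4m\le2^n$ for large $n$. It follows that $m\le m_n$ and $\zeta\le1/(m+1)$.

For $0\le v\le m$, let $\mathcal X_v$ be the image of $\mathcal D^n_{m_n-v}$. It is supported on TSP instances with optimal cost $v$. Let $p_v(z)$ be the probability that $\Phi\le z$ under $\mathcal X_v$. By Lemma 3.4(ii),
$$p_v(z)\ge p_{v+1}(z)-\frac1{m+1}\qquad\text{for all }z.$$
Let $z_v$ be the least integer with $p_v(z_v)\ge(v+1)/(m+1)$. The displayed inequality at $z=z_{v+1}$ gives $z_v\le z_{v+1}$. By minimality of $z_v$, some $x_v$ in the support of $\mathcal X_v$ has $\Phi(x_v)=z_v$. □

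For most applications we need strict inequalities. A *ranked search* assigns to each TSP instance $x$ of length $N$ a nonempty set of *candidates*. Each candidate has an integer *rank* $I\ge0$ and a *guess* $J\in\{0,\ldots,m\}$. Its size is that of a circuit that, given $x$, recognizes the candidates and computes their ranks and guesses. Let $I^*(x)$ be the least rank. The search is *correct* if every candidate of least rank has $J=\min(c^*(x),m)$.

**Corollary 3.5** *Assume Hard($\sigma$), and let $m$ be moderate. For any correct ranked searches of moderate size and all sufficiently large $N$, there are instances $x_0,\ldots,x_m$ of length $N$ with $c^*(x_v)=v$ and $I^*(x_0)<I^*(x_1)<\cdots<I^*(x_m)$.*

*Proof.* Let $\Phi(x)$ be the minimum of $(m+1)I+m-J$ over the candidates. Its sublevel sets have nondeterministic circuits of moderate size, so Theorem 3.1 applies. By correctness,
$$\Phi(x_v)=(m+1)I^*(x_v)+m-v .$$
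This can be nondecreasing in $v$ only if $I^*(x_v)$ is strictly increasing. □

**Corollary 3.6** *Assume Hard($\sigma$). Let $(f,g)$ be an optimization reduction from TSP to any NP minimization problem, and let $m$ be moderate. For all sufficiently large $N$, the function $c^*(f(x))$ takes at least $m+1$ values on the instances of length $N$ with $c^*(x)\le m$. In particular, no problem with polynomially bounded costs is complete for NP minimization under optimization reductions.*

*Proof.* Take the solutions $t$ of $f(x)$ as candidates, with rank $c(t)$ and guess $\min(c(g(x,t)),m)$. □

Under the hypothesis, this rules out completeness of graph coloring, whichever quality measure is used. The same applies to independent set, with the number of omitted vertices as the cost.

## 4 A robust invariant

Proposition 2.2 uses only rounding and search by digits. We now show that no reduction can improve on it, even by a single level.

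**Theorem 4.1** *Assume Hard($\sigma$). Let $T$ and $T'$ be explicit standards with heights $h$ and $h'$, where $h$ is moderate. Let $r$ be polynomially bounded and computable in polynomial time. Then $T\le_rT'$ if and only if*
$$h(N)+1\le(h'(N)+1)^{r(N)}\qquad\text{for all sufficiently large }N.$$

*Proof.* One direction is Proposition 2.2. For the other, let $\Pi$ be TSP with the cost of a tour $s$ replaced by the breakpoint $v_i$ of $T_N$, where $i=\min(c(s),h)$. This is an *NP* minimization problem, since $T$ is explicit. By the definition of the breakpoints, a tour is $T_N$-acceptable for $\Pi$ exactly when $\min(c(s),h)=\min(c^*(x),h)$, where $c$ and $c^*$ are the original costs.

Take the algorithm for $\Pi$ given by $T\le_rT'$, and define a ranked search with $m=h$. The candidates are the sequences $(t_1,\ldots,t_r)$ of feasible answers to its successive calls. The rank of a sequence is the number whose digits in base $h'+1$ are the $T'_N$-levels of $t_1,\ldots,t_r$. Its guess is $\min(c(s),h)$, where $s$ is the resulting output.

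In a candidate of least rank, each $t_i$ has the least level among the feasible answers to the $i$th call. Otherwise we could replace $t_i$, complete the sequence with trivial solutions, and lower the rank. So all the answers are acceptable, the output is acceptable, and the search is correct.

By Corollary 3.5 there are $h+1$ distinct ranks. All ranks lie between $0$ and $(h'+1)^r-1$. □

Thus two explicit standards of moderate height are equivalent under one call exactly when their heights eventually agree. It does not matter which quality measures they came from. The quantity $\log(h+1)$ behaves as a number of bits of precision, which calls can add up but which computation cannot create.

For instance, take the cost range $2^N$. Relative error $N^{-3}$ has height $\Theta(N^4)$, and relative error $N^{-2}$ has height $\Theta(N^3)$. Under the polynomial hypothesis, the first standard cannot be met with one call to the second, although it can be met with two.

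The method is also exact for decision problems. Let $P^{NP[q]}$ be the class of sets decidable in polynomial time with at most $q(N)$ queries to an *NP* oracle.

**Theorem 4.2** *Assume Hard($\sigma$). If $q(N)$ is computable in polynomial time and $2^q$ is moderate, then $P^{NP[q]}\ne P^{NP[q+1]}$.*

The range includes every such $q=O(\log N)$ under the polynomial hypothesis. Under the subexponential hypothesis it includes every such $q\le N^{\epsilon'}$, for some $\epsilon'>0$.

*Proof.* Put $m=2^{q+1}-1$, and consider the set of TSP instances for which $\min(c^*(x),m)$ is even. Binary search decides it with $q+1$ queries. Suppose that a clocked machine decides it with exactly $q$ queries.

Read a sequence of answers as a $q$-bit number $b$, with 0 for "yes" and 1 for "no". Call $b$ *certified* if all its "yes" answers are correct. This is an *NP* property, and the true sequence is the least certified one, as in [15]. Let $o(x,b)\in\{0,1\}$ be the output of the machine on answers $b$, with 1 for acceptance. Let $\Phi(x)$ be the minimum of $2b+o(x,b)$ over the certified $b$.

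On the instances given by Theorem 3.1, $\Phi(x_v)$ is odd exactly when $v$ is even. So $\Phi(x_0)\ge1$ and the sequence is strictly increasing, which gives $\Phi(x_m)\ge2^{q+1}$. But $\Phi<2^{q+1}$ everywhere. □

The proof uses only instances with $c^*(x)\le m$. It therefore shows also that the parity of the optimal tour length cannot be decided with $O(\log N)$ queries.

Finally, consider the model of Krajíček, Pudlák and Sgall [14]. A polynomial time *student* proposes feasible solutions. After each nonoptimal proposal a teacher supplies some cheaper solution, called a *counterexample*, and the student may use all the counterexamples received so far. The naive student simply proposes the latest counterexample. It can be given at most $m$ counterexamples of cost below $m$.

**Theorem 4.3** *Assume Hard($\sigma$), and let $m\ge1$ be moderate. For every student for TSP and all sufficiently large $N$, there is an instance of length $N$ on which the student can be given $m$ successive counterexamples, all of cost below $m$.*

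*Proof.* Suppose that this fails at length $N$. Take as candidates the dialogues with fewer than $m$ counterexamples, all of cost below $m$. The rank of a dialogue is $m$ minus its number of counterexamples. Its guess is $\min(c(s),m)$, where $s$ is the student's next proposal. This search has size polynomial in $N$ and $m$.

A dialogue of least rank cannot be extended, so no tour costs less than its guess. Hence the search is correct. But the ranks lie in $\{1,\ldots,m\}$, which contradicts Corollary 3.5 for large $N$. □

## 5 Concluding remarks

We have shown that, if the complement of some *NP* set is hard on average for nondeterministic circuits, then efficient maps must respect the order of optimal costs along a full sequence of instances. Within the range allowed by the hardness, this makes the height a complete invariant of explicit approximation standards. The counter loses no levels, which is why the bounds in Section 4 are exact.

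All the lower bounds are conditional. At sublinear heights Kadin's argument needs only a worst-case assumption, and we have not obtained this for larger heights. Our counter also uses polynomially many bits for each doubling of its range, and it is open whether the classification extends to heights $2^{\Omega(N)}$.

Height is an invariant of approximation *requirements*, and it does not assign a robust quality to an individual solution. The question of [16] about such measures therefore remains open in that form. Nor do standards cover measures that depend on more than the cost of a solution and the optimal cost, such as the normalized relative error. It would be interesting to know whether those measures admit a similar classification.
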